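\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\Hc}{\mathcal H}
\newcommand{\MG}[5]{G^{#1}_{#2}\!\left(#3\,\middle|\,\begin{matrix}#4\\#5\end{matrix}\right)}

\title{An elementary derivation of the distributions of the bimodal fused generalized likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the generalized likelihood ratio test that fuses two sensors with unknown noise variances. Oreshkin and Turkina expressed its distributions under the null and the signal present hypotheses through Meijer G-functions, using a separate method for each. We obtain both results from one short argument. The density of each sensor's statistic is a series of powers, and two powers can be convolved by hand. No integral transform is inverted. The argument also covers the sensor dimensions for which the original signal present formula is undefined.
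\end{abstract}

\section{Introduction}

The subject of this paper is the exact performance of a detector that combines two measurement modalities. Setting its threshold requires the distribution of the test statistic in noise alone, and predicting its power requires the distribution when a signal is present. For linear Gaussian models with unknown noise variances, Oreshkin and Turkina~\cite{OT} found both distributions of the generalized likelihood ratio test (GLRT) statistic. Their null result uses H-functions of two variables. Their signal present result uses a Laplace inversion and a double Mellin--Barnes integral. We know of no later proof of these formulae.

The statistic is a product of powers of independent beta variables. Such products are traditionally treated by Mellin inversion; see Springer and Thompson~\cite{ST} and Dunkl~\cite{Du} for central variables and Malik~\cite{Ma} for noncentral ones. Tretter and Walster~\cite{TW} instead obtain mixtures of beta distributions. Our starting point is another known device, used by Coelho and Alberto~\cite{CA}: the binomial series turns the negative logarithm of a beta variable into a signed mixture of exponential variables. We combine it with the Poisson representation of the noncentral chi-square law and the classical convolution of two exponential laws (see, e.g.,~\cite{Bi}). Termwise convolution, followed by the splitting of a double series, already occurs inside the contour integrals of~\cite[Appendix~C]{OT}. Our observation is that this step, applied directly to the densities, is enough for both theorems.

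We contribute (i) a single elementary proof of Theorems~4.1 and~4.2 of~\cite{OT}, (ii) one estimate that justifies all rearrangements in the convolution, and (iii) the exact condition under which the signal present formula is defined, with its completion when the condition fails.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:rule} recalls the fusion rule and states two lemmas, from which Section~\ref{sec:dist} deduces the theorems. Section~\ref{sec:disc} compares the proofs and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

Two sensors observe
\begin{equation}
\mathbf x=\mathbf H_x\boldsymbol\theta_x+\boldsymbol\xi\in\mathbb R^N,
\qquad
\mathbf y=\mathbf H_y\boldsymbol\theta_y+\boldsymbol\zeta\in\mathbb R^M .
\end{equation}
The noises are independent centered Gaussian vectors with covariances $\sigma_x^2\mathbf R_x$ and $\sigma_y^2\mathbf R_y$. The positive definite matrices $\mathbf R_x,\mathbf R_y$ are known. So are $\mathbf H_x,\mathbf H_y$, which have full column ranks $d_x,d_y$ with $1\le d_x<N$ and $1\le d_y<M$. We put $c_x=N-d_x$ and $c_y=M-d_y$. The variances $\sigma_x^2,\sigma_y^2$ are unknown. The vectors $\boldsymbol\theta_x,\boldsymbol\theta_y$ vanish under $\Hc_0$ and are unknown under $\Hc_1$.

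We seek the probability density function (PDF) and the cumulative distribution function (CDF) of the GLRT statistic under each hypothesis.

\section{GLRT based fusion rule}\label{sec:rule}

Let $R_x$ and $S_x$ be the squared lengths of the projections of $\sigma_x^{-1}\mathbf R_x^{-1/2}\mathbf x$ onto the column space of $\mathbf R_x^{-1/2}\mathbf H_x$ and onto its orthogonal complement. Define $R_y,S_y$ likewise. The maximized likelihood of $\mathbf x$ is proportional to the residual sum of squares raised to the power $-N/2$. Hence the generalized likelihood ratio is
\begin{equation}
Z=XY,\qquad
X=\Big(\frac{S_x+R_x}{S_x}\Big)^{N/2},\qquad
Y=\Big(\frac{S_y+R_y}{S_y}\Big)^{M/2}.
\end{equation}
The four squared lengths are independent, with
\begin{equation}\label{eq:chi}
S_x\sim\chi^2_{c_x},\qquad R_x\sim\chi^2_{d_x}(\lambda_x),\qquad
\lambda_x=\sigma_x^{-2}\,\boldsymbol\theta_x^T\mathbf H_x^T\mathbf R_x^{-1}\mathbf H_x\boldsymbol\theta_x,
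\end{equation}
and similarly for $y$. (The normalization $\sigma_x^{-2}$ is left out in~\cite{OT}.) Since $Z>1$ almost surely, it is enough to describe its law on $(1,\infty)$.

The next two lemmas hold for all $\lambda_x,\lambda_y\ge0$, and therefore under both hypotheses. They are proved in Appendix~\ref{app:A}. When dealing with one sensor we drop its subscript and write
\[
a=\frac c2,\qquad b=\frac d2,\qquad \nu=a+b,\qquad \mu=\frac\lambda2,\qquad w_j=e^{-\mu}\frac{\mu^j}{j!}.
\]
With $(t)_k=t(t+1)\cdots(t+k-1)$ and $B$ the beta function, define
\begin{gather}
r_k=\frac{a+k}{\nu},\qquad
A_k=\frac1{\nu\,k!}\sum_{j\ge0}w_j\frac{(1-b-j)_k}{B(a,b+j)},\label{eq:A}\\
\phi(s)=\frac{\Gamma(a-\nu s)}{\Gamma(a)}\sum_{j\ge0}w_j\frac{\Gamma(\nu+j)}{\Gamma(\nu+j-\nu s)}.\label{eq:phi}
\end{gather}
By the ratio test the last sum is an entire function of $s$. Thus $\phi$ is holomorphic off the points $r_0,r_1,\dots$, and $\phi(0)=1$.

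\begin{lem}[One sensor]\label{lem:one}
We have $A_k=O(k^{-1/2})$, and
\begin{equation}\label{eq:one}
p_X(z)=\sum_{k\ge0}A_kz^{-r_k-1}\quad(z>1),\qquad
\phi(s)=\sum_{k\ge0}\frac{A_k}{r_k-s}\quad(s\ne r_0,r_1,\dots).
\end{equation}
\end{lem}

The exponents of the two sensors are $r_{x,k}=(c_x+2k)/N$ and $r_{y,m}=(c_y+2m)/M$. All are positive integer multiples of $1/(MN)$, and from now on $\rho$ and $\tau$ range over the set of these multiples. Let $\alpha_\rho$ and $\beta_\rho$ be the coefficients of $z^{-\rho-1}$ in $p_X$ and $p_Y$, taken to be zero when that power is absent. Put
\begin{equation}\label{eq:UW}
U_\rho=\sum_{\tau\ne\rho}\frac{\alpha_\rho\beta_\tau+\beta_\rho\alpha_\tau}{\tau-\rho},
\qquad W_\rho=\alpha_\rho\beta_\rho .
\end{equation}

\begin{lem}[Two sensors]\label{lem:two}
For $z>1$,
\begin{align}
p_Z(z)&=\sum_\rho\big(U_\rho+W_\rho\log z\big)z^{-\rho-1}
=-\sum_\rho\Res_{s=\rho}\phi_x(s)\phi_y(s)z^{-s-1},\label{eq:pdf}\\
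\Pr(Z>z)&=\sum_\rho\Big(U_\rho+W_\rho\log z+\frac{W_\rho}\rho\Big)\frac{z^{-\rho}}{\rho}
=-\sum_\rho\Res_{s=\rho}\phi_x(s)\phi_y(s)\frac{z^{-s}}s.\label{eq:tail}
\end{align}
The series converge absolutely, and \eqref{eq:tail} also holds at $z=1$.
\end{lem}

\section{Distributions of the fused test statistic}\label{sec:dist}

Lemma~\ref{lem:two} already gives the law of $Z$. It remains to write it in the notation of~\cite{OT}. The Meijer G-function is
\begin{equation}\label{eq:G}
\MG{m,n}{p,q}{t}{a_1,\dots,a_p}{b_1,\dots,b_q}=\frac1{2\pi i}\int g(\eta)t^{-\eta}\,d\eta,
\quad
g(\eta)=\frac{\prod_{j\le m}\Gamma(b_j+\eta)\prod_{j\le n}\Gamma(1-a_j-\eta)}
{\prod_{j>n}\Gamma(a_j+\eta)\prod_{j>m}\Gamma(1-b_j-\eta)}.
\end{equation}
Call the poles of the first product in the numerator \emph{left} poles and those of the second \emph{right} poles. The two sets must be disjoint. In the two cases we need, the defining contour is a loop around one of these sets, so that the definition reads as follows \cite[Theorems~1 and~2]{KS}.
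\begin{itemize}
\item[(L)] If $p<q$ and $t>0$, then $G$ is the sum of the residues of $g(\eta)t^{-\eta}$ at the left poles.
\item[(R)] If $p=q$ and $t>1$, then $G$ is minus the sum of its residues at the right poles.
\end{itemize}
We use no other property of G-functions. We write $\Delta(L,t)$ for the list $\frac tL,\frac{t+1}L,\dots,\frac{t+L-1}L$.

\subsection{Fused test statistic under $\Hc_0$}

Define
\begin{gather*}
K=\frac{\Gamma(\frac{c_x+d_x}2)\,\Gamma(\frac{c_y+d_y}2)}{N^{d_x/2}M^{d_y/2}\,\Gamma(\frac{c_x}2)\,\Gamma(\frac{c_y}2)},\\
\mathbf e=\big[\Delta(N,-\tfrac{c_x}2),\ \Delta(M,1-\tfrac{c_y}2-\tfrac MN)\big],\qquad
\mathbf f=\big[\Delta(N,-\tfrac{c_x+d_x}2),\ \Delta(M,1-\tfrac{c_y+d_y}2-\tfrac MN)\big].
\end{gather*}

\begin{thm}[{\cite[Theorem 4.1]{OT}}]\label{thm:H0}
Under $\Hc_0$, for $z>1$,
\begin{align}
p_{Z|\Hc_0}(z)&=2Kz^{\frac2N-1}\,\MG{0,M+N}{M+N,M+N}{z^2}{\mathbf e}{\mathbf f},\label{eq:pdf0}\\
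P_{Z|\Hc_0}(z)&=Kz^{\frac2N}\,\MG{0,M+N+1}{M+N+1,M+N+1}{z^2}{\mathbf e,\ 1-\frac1N}{\mathbf f,\ -\frac1N}.\label{eq:cdf0}
\end{align}
\end{thm}

\begin{proof}
Appendix~\ref{app:B} carries out two steps: 1) Gauss's multiplication formula identifies the kernel $g$ in \eqref{eq:pdf0} with $\phi_x\phi_y/K$, 2) rule (R) turns both formulae into Lemma~\ref{lem:two}.
\end{proof}

The false alarm probability at threshold $z$ is the complement of \eqref{eq:cdf0}.

\subsection{Fused test statistic under $\Hc_1$}

For each sensor put
\[
C=\frac{\pi\,2^{\frac d2-1}e^{-\lambda/2}}{\Gamma(\frac c2)\,\lambda^{\frac d2-1}},\qquad
\mathbf a=\big[-\tfrac c2,\ \tfrac{d-1}2\big],\qquad
\mathbf b=\big[\tfrac d2-1,\ 0,\ \tfrac{d-1}2\big].
\]
With $k'=k\frac MN+\frac{c_xM}{2N}-\frac{c_y}2$ and $m'=m\frac NM+\frac{c_yN}{2M}-\frac{c_x}2$, let
\begin{align*}
D_k&=\frac{C_xC_y}{k!}\,
\MG{2,1}{3,4}{\frac{\lambda_x}2}{\mathbf a_x,0}{k,\mathbf b_x}
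\MG{1,2}{3,4}{\frac{\lambda_y}2}{0,\mathbf a_y}{\mathbf b_y,k'}\Gamma(-k'),\\
E_m&=\frac{C_xC_y}{m!}\,
\MG{2,1}{3,4}{\frac{\lambda_y}2}{\mathbf a_y,0}{m,\mathbf b_y}
\MG{1,2}{3,4}{\frac{\lambda_x}2}{0,\mathbf a_x}{\mathbf b_x,m'}\Gamma(-m').
\end{align*}
If a sensor has $\lambda=0$, the product of its constant $C$ and its G-function means the limit as $\lambda\downarrow0$.

The factors $\Gamma(-k')$ and $\Gamma(-m')$ can be infinite, a possibility not discussed in~\cite{OT}. For integers $k,m\ge0$, the conditions $k'=m$, $m'=k$ and $r_{x,k}=r_{y,m}$ are each equivalent to $Mc_x-Nc_y=2(Nm-Mk)$. We call such a pair $(k,m)$ \emph{singular}. Singular pairs exist exactly when $2\gcd(M,N)$ divides $Mc_x-Nc_y$.

\begin{thm}[{\cite[Theorem 4.2]{OT}}, with the singular case added]\label{thm:H1}
Under $\Hc_1$, for $z>1$,
\begin{align}
p_{Z|\Hc_1}(z)&=\frac2N\sum_{k\ge0}D_k\,z^{-\frac{c_x+2k}N-1}
+\frac2M\sum_{m\ge0}E_m\,z^{-\frac{c_y+2m}M-1},\label{eq:pdf1}\\
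P_{Z|\Hc_1}(z)&=1-\bigg[\sum_{k\ge0}\frac{D_k}{\frac{c_x}2+k}\,z^{-\frac{c_x+2k}N}
+\sum_{m\ge0}\frac{E_m}{\frac{c_y}2+m}\,z^{-\frac{c_y+2m}M}\bigg].\label{eq:cdf1}
\end{align}
If there are singular pairs, the sum of the two terms of each such pair is read as a limit: replace $c_y$ by $c_y+M\delta$, except in $C_y$ and $\mathbf a_y$, and let $\delta\to0$. This limit is the term with $\rho=r_{x,k}$ in \eqref{eq:pdf} or \eqref{eq:tail}, respectively. In all cases the series converge absolutely.
\end{thm}

\begin{proof}
Appendix~\ref{app:C} carries out two steps: 1) rule (L) identifies the two kinds of G-function with $A_k$ and $\phi$, 2) the formulae then agree with Lemma~\ref{lem:two} term by term.
\end{proof}

The bracket in \eqref{eq:cdf1} is the detection probability at threshold $z$.

\section{Discussion of Results}\label{sec:disc}

The proof explains the form of Theorem~\ref{thm:H1}. Without singular pairs, \eqref{eq:pdf1} says that
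\begin{equation}\label{eq:meaning}
p_Z(z)=\sum_kA_{x,k}\,\phi_y(r_{x,k})\,z^{-r_{x,k}-1}+\sum_mA_{y,m}\,\phi_x(r_{y,m})\,z^{-r_{y,m}-1}.
\end{equation}
Each power in the density of one sensor is multiplied by the matching moment of the other sensor, continued analytically.

In~\cite{OT}, the null case requires a bivariate H-function representation, a theorem on quotients of dependent H-function variates, and the general integral of a product of two G-functions. The signal present case starts afresh. It writes a Bessel function as a contour integral, computes a moment generating function, inverts it, and convolves under two contour integrals. Here all of this is replaced by the binomial series and the integral \eqref{eq:conv}.

One could also reach the residue sums of Lemma~\ref{lem:two} by the Mellin method of~\cite{ST,Du}. That route needs the same moments \eqref{eq:phi} and the same translation into G-functions. It further needs an inversion theorem, for a transform that is not absolutely integrable when $d_x=d_y=1$. It also needs asymptotic bounds for the gamma quotients in \eqref{eq:phi}, summable in $j$, on large contours passing between the poles. In our proof the residues only rename the terms of a series that is already established, so no contour is moved.

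Singular pairs are common. They occur whenever the two sensors have the same dimensions. As an illustration take $N=M=4$ and $d_x=d_y=2$. Then $r_0=\frac12$ and $A_0=(2+\lambda)/4$, so \eqref{eq:pdf} gives
\[
p_Z(z)\sim\tfrac1{16}(2+\lambda_x)(2+\lambda_y)\,z^{-3/2}\log z\qquad(z\to\infty).
\]
A convergent series of the form \eqref{eq:pdf1} with finite coefficients cannot produce this logarithm, so the limit in Theorem~\ref{thm:H1} is necessary. The numerical example of~\cite{OT}, with $N=6$, $M=16$, $c_x=2$, $c_y=3$, has no singular pairs because $4$ does not divide $14$.

\section{Concluding Remarks}\label{sec:concl}

We derived the null and signal present distributions of the fused GLRT statistic from one termwise convolution. G-functions enter only at the end, as names for the resulting series and coefficients. Formulae \eqref{eq:pdf} and \eqref{eq:tail} hold for all sensor dimensions and all noncentralities, including the singular cases, where logarithmic terms appear.

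\appendix

\section{Useful formulae}\label{app:A}

\subsection{One sensor: proof of Lemma~\ref{lem:one}}

We use two textbook facts~\cite[Chapters 25 and 29]{JKB}. The law $\chi^2_d(\lambda)$ is the mixture of the laws $\chi^2_{d+2j}$ with weights $w_j$. For independent $S\sim\chi^2_c$ and $R\sim\chi^2_{d+2j}$, the ratio $S/(S+R)$ is $\mathrm{Beta}(a,b+j)$. By \eqref{eq:chi}, therefore, $X=V^{-\nu}$, where $V$ has density $v^{a-1}h(v)$ on $(0,1)$ and
\begin{equation}\label{eq:h}
h(v)=\sum_{j\ge0}w_j\frac{(1-v)^{b+j-1}}{B(a,b+j)}=\nu\sum_{k\ge0}A_kv^k .
\end{equation}
For the second equality, note that the first series is $(1-v)^{b-1}$ times an everywhere convergent power series in $1-v$. It converges locally uniformly in $|v|<1$, so its Taylor coefficients can be computed term by term from the binomial series. Substituting $v=z^{-1/\nu}$ gives the expansion of $p_X$ in \eqref{eq:one}.

Since $2b$ is a positive integer, $h$ is either entire or of the form $(1-v)^{-1/2}\sum_ie_iv^i$ with the sum entire. In the first case $A_k$ decays geometrically. In the second, the $l$th coefficient of $(1-v)^{-1/2}$ is $4^{-l}\binom{2l}{l}\le(l+1)^{-1/2}$, whence
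\[
\nu|A_k|\le\sum_{i\le k}\frac{|e_i|}{\sqrt{k-i+1}}\le\frac1{\sqrt{k+1}}\sum_{i\ge0}|e_i|\sqrt{i+1}=O(k^{-1/2}).
\]

Finally, compute $\mathbb E X^s$ for real $s<r_0$ in two ways. The beta mixture gives
\[
\mathbb E X^s=\sum_{j\ge0} w_j\frac{B(a-\nu s,b+j)}{B(a,b+j)}=\phi(s).
\]
Termwise integration of $z^sp_X(z)$ gives $\sum_kA_k/(r_k-s)$. The terms of this series are $O(k^{-3/2})$, locally uniformly for complex $s$ off the points $r_k$. This justifies the integration and shows that the sum is holomorphic there. The identity theorem completes the proof. \qed

\subsection{Two sensors: proof of Lemma~\ref{lem:two}}

By Lemma~\ref{lem:one}, $\alpha_\rho$ and $\beta_\rho$ are $O(\rho^{-1/2})$, so their cubes are absolutely summable. The indices are spaced $1/(MN)$ apart, and H\"older's inequality gives a bound independent of $\rho$:
\begin{equation}\label{eq:holder}
\sum_{\tau\ne\rho}\frac{|\alpha_\tau|+|\beta_\tau|}{|\tau-\rho|}
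\le MN\big(\|\alpha\|_3+\|\beta\|_3\big)\Big(2\sum_{l\ge1}l^{-3/2}\Big)^{2/3}<\infty .
\end{equation}
In particular $U_\rho$ and $W_\rho$ are $O(\rho^{-1/2})$.

Insert the expansions of $p_X$ and $p_Y$ into $p_Z(z)=\int_1^zp_X(z/t)\,p_Y(t)\,dt/t$. The product $\alpha_\rho\beta_\tau$ is multiplied by
\begin{equation}\label{eq:conv}
\int_1^z\Big(\frac zt\Big)^{-\rho-1}t^{-\tau-1}\frac{dt}t=
\begin{cases}
\dfrac{z^{-\rho-1}}{\tau-\rho}+\dfrac{z^{-\tau-1}}{\rho-\tau},&\tau\ne\rho,\\[2ex]
z^{-\rho-1}\log z,&\tau=\rho.
\end{cases}
\end{equation}
Each of the three terms on the right, multiplied by $\alpha_\rho\beta_\tau$, is absolutely summable, by \eqref{eq:holder} and $\sum_\rho z^{-\rho}<\infty$. As the integrand in \eqref{eq:conv} is positive, Fubini's theorem allows us to integrate term by term and collect equal powers. This gives the first equality in \eqref{eq:pdf}. Integration over $(z,\infty)$ gives the first equality in \eqref{eq:tail}. It is valid for every $z\ge1$, since the absolute value of the term of index $\rho$ has integral $O(\rho^{-3/2})$ over $(1,\infty)$.

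Multiplying the partial fraction expansions \eqref{eq:one} of $\phi_x$ and $\phi_y$, we find near $s=\rho$ that
\[
\phi_x(s)\phi_y(s)=\frac{W_\rho}{(\rho-s)^2}+\frac{U_\rho}{\rho-s}+O(1).
\]
Thus, for any $F$ holomorphic at $\rho$,
\begin{equation}\label{eq:res}
-\Res_{s=\rho}\phi_x(s)\phi_y(s)F(s)=U_\rho F(\rho)-W_\rho F'(\rho).
\end{equation}
The choices $F(s)=z^{-s-1}$ and $F(s)=z^{-s}/s$ give the remaining equalities. \qed

\section{Proof of Theorem~\ref{thm:H0}}\label{app:B}

Gauss's formula $\prod_{l=0}^{L-1}\Gamma(u+l/L)=(2\pi)^{(L-1)/2}L^{1/2-Lu}\Gamma(Lu)$ implies
\[
\prod_{l=0}^{L-1}\frac{\Gamma(1-\frac{t+l}L-\eta)}{\Gamma(1-\frac{t-b+l}L-\eta)}
=L^b\frac{\Gamma(1-t-L\eta)}{\Gamma(1-t+b-L\eta)}.
\]
The kernel $g$ of the G-function in \eqref{eq:pdf0} is the product of two such expressions, with $(L,t,b)$ equal to $(N,-\frac{c_x}2,\frac{d_x}2)$ and $(M,1-\frac{c_y}2-\frac MN,\frac{d_y}2)$. Put $\eta=\frac s2+\frac1N$. For each sensor, $1-t-L\eta$ becomes $a-\nu s$. Under $\Hc_0$ only $j=0$ contributes to \eqref{eq:phi}, so
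\[
2Kz^{2/N}\,g(\eta)\,z^{-2\eta}\,d\eta=\phi_x(s)\phi_y(s)\,z^{-s}\,ds .
\]
By (R), the right side of \eqref{eq:pdf0} is therefore the residue sum in \eqref{eq:pdf}.

The two additional parameters in \eqref{eq:cdf0} multiply the kernel by $\Gamma(\frac1N-\eta)/\Gamma(1+\frac1N-\eta)=-2/s$, which adds a right pole at $s=0$. By (R) and \eqref{eq:tail}, the right side of \eqref{eq:cdf0} equals
\[
\phi_x(0)\phi_y(0)+\sum_\rho\Res_{s=\rho}\phi_x(s)\phi_y(s)\frac{z^{-s}}s=1-\Pr(Z>z),
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:H1}}\label{app:C}

Consider one sensor with $\lambda>0$, so that $C=\pi e^{-\mu}\mu^{1-b}/\Gamma(a)$. By \eqref{eq:G}, the functions
\[
G_1=\MG{2,1}{3,4}{\mu}{\mathbf a,0}{k,\mathbf b},\qquad
G_2=\MG{1,2}{3,4}{\mu}{0,\mathbf a}{\mathbf b,\kappa}
\]
both have a kernel of the form
\[
\frac{\Gamma(b-1+\eta)\,\Gamma(1+a-\eta)}{\Gamma(b-\frac12+\eta)\,\Gamma(\frac32-b-\eta)}\,Q_i(\eta),
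\qquad
Q_1(\eta)=\frac{(\eta)_k}{\Gamma(1-\eta)},\quad Q_2(\eta)=\frac1{\Gamma(1-\kappa-\eta)}.
\]
In both cases the left poles lie in $\eta<1$ and the right poles in $\eta\ge1$. Since $Q_i$ is entire, the only left poles that can contribute are $\eta=1-b-j$, $j\ge0$. At such a point $\Gamma(b-1+\eta)$ has residue $(-1)^j/j!$, and the denominator equals $\Gamma(\frac12-j)\Gamma(\frac12+j)=(-1)^j\pi$. Rule (L) gives
\[
C\,G_i=\sum_{j\ge0}w_j\frac{\Gamma(\nu+j)}{\Gamma(a)}\,Q_i(1-b-j).
\]
The right side is continuous at $\mu=0$, so this also covers $\lambda=0$. Comparison with \eqref{eq:A} and \eqref{eq:phi} shows that
\begin{equation}\label{eq:dict}
C\,G_1=\nu\,k!\,A_k,\qquad
C\,G_2\,\Gamma(-\kappa)=\phi\Big(\frac{a+\kappa}\nu\Big)\quad(\kappa\ne0,1,2,\dots).
\end{equation}

Now $(c_y+2k')/M=r_{x,k}$ and $(c_x+2m')/N=r_{y,m}$. For indices that belong to no singular pair, \eqref{eq:dict} yields
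\[
\frac2ND_k=A_{x,k}\,\phi_y(r_{x,k}),\qquad \frac2ME_m=A_{y,m}\,\phi_x(r_{y,m}).
\]
At $\rho=r_{x,k}$ we then have $\beta_\rho=0$, so \eqref{eq:UW} and \eqref{eq:one} give $W_\rho=0$ and $U_\rho=\alpha_\rho\phi_y(\rho)=2D_k/N$. Consequently $U_\rho/\rho=D_k/(\frac{c_x}2+k)$. The same holds at $\rho=r_{y,m}$ with the sensors exchanged. Hence these terms of \eqref{eq:pdf1}, and of the bracket in \eqref{eq:cdf1}, are the corresponding terms of \eqref{eq:pdf} and \eqref{eq:tail}. Values of $\rho$ that are exponents of neither sensor contribute zero. This proves the theorem when there are no singular pairs.

Let $(k,m)$ be singular, with common exponent $\rho$, and let $F(s)$ be $z^{-s-1}$ for the PDF and $z^{-s}/s$ for the CDF. By \eqref{eq:dict} and then \eqref{eq:one}, the two perturbed terms add up to
\[
\alpha_\rho\,\phi_y(\rho-\delta)F(\rho)+\beta_\rho\,\phi_x(\rho+\delta)F(\rho+\delta)
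=W_\rho\frac{F(\rho)-F(\rho+\delta)}\delta+U_\rho F(\rho)+O(\delta).
\]
As $\delta\to0$ this tends to \eqref{eq:res}, the term of index $\rho$ in Lemma~\ref{lem:two}. \qed

\end{document}
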